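\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}

\title{Slow Escapes from the Saddle in Deep Linear Networks:\\
Resonance and the Exact Speed Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Deep Linear Network (DLN) with small initial weights starts near a saddle, and its escape is usually studied by replacing the loss with its leading Taylor term. Jacot et al.\ proved that, at depth $L$, the escape paths of the two flows correspond one to one when their speed exceeds a fraction $\frac{L-1}{L+1}$ of the optimal speed. We determine exactly how far this fraction can be lowered. The answer is $\frac1{L+1}$, except at depths $3$ and $4$, where paths of rank two raise it to $\frac1{\sqrt6+\sqrt2}$ and $\frac1{3+\sqrt3}$. Above the threshold, the Taylor term also selects the path that is followed as the initialization vanishes. At the threshold, both statements fail for a $2\times2$ least-squares problem. For general saddles, with a leading term of degree $k$ and a remainder of order $m$, the exact threshold is $-\cos k\psi$, where $\psi\in(\frac\pi{2k},\frac\pi k)$ solves $\tan k\psi=-(m-k)\tan\psi$. The extremal examples are Chebyshev polynomials.
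\end{abstract}

\section{Introduction}

Much of what is known about feature learning comes from the limit of small initialization. In this limit, Deep Linear Networks (DLNs) learn one singular mode after another \cite{saxe,gidel,li,jacot}, and the first stage of training is the escape from a saddle at the origin.

For depth $L>2$ the Hessian vanishes at this saddle, so linearization gives no information. The usual substitute is the first non-zero Taylor term $H$ of the loss, a homogeneous polynomial whose gradient flow escapes along rays. It is not obvious that the true flow does the same. The neglected terms are small, but the time spent near the saddle diverges, and an unstable ray amplifies small errors throughout that time.

Jacot, Ged, \c{S}im\c{s}ek, Hongler and Gabriel \cite{jacot} address this with a Hartman--Grobman type result, their Theorem 5, on which their description of the first path rests. It pairs the escape paths of the loss with those of $H$, provided that their speed exceeds $\frac{L-1}{L+1}s^*$, where $s^*$ is the optimal speed. This window closes as the depth grows. Their version for general saddles requires a speed above $\frac{k-1}{m-k+1}s^*$, and is empty when $m\le 2k-2$.

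Slower paths arise from common structured initializations. For instance, start every layer at a small multiple of the identity, and let the negative gradient $\Gamma$ of the cost at zero be symmetric with a simple top eigenvalue $\lambda_+>0$. The flow of $H$ is then diagonal in the eigenbasis of $\Gamma$ and escapes at speed $s^*\lambda_+/\|\Gamma\|_{op}$, which can be any fraction of $s^*$.

\subsection{Contributions}

We find the exact speed down to which the Taylor term describes the escape.
\begin{itemize}
\item For general saddles, the factor $k-1$ in the condition of \cite{jacot} can be replaced by $\sin((k-1)\psi)/\sin\psi$, and by nothing smaller (Theorem \ref{thm:general}). The resulting window is never empty.
\item For DLNs, the threshold is $s^*/(L+1)$, with two exceptional depths (Theorem \ref{thm:dln}). The window therefore opens as the depth grows. The counterexamples at the threshold use the Mean-Squared Error (MSE) on $2\times 2$ matrices.
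\item The threshold is a phase transition of training. For a generic cost, a vanishing initialization aligned with the $i$-th singular mode escapes along that mode if $s_1<(L+1)s_i$, and along the top mode otherwise (Theorem \ref{thm:aligned}). The matrix learned at convergence can jump at this ratio (Corollary \ref{cor:jump}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Depth $L$ & $2$ & $3$ & $4$ & $5$ & $L\to\infty$\\
\midrule
Sufficient condition of \cite{jacot} & $0.333$ & $0.500$ & $0.600$ & $0.667$ & $1$\\
Exact, general saddles with $(k,m)=(L,2L)$ & $0.333$ & $0.395$ & $0.416$ & $0.426$ & $0.442$\\
Exact, DLNs & $0.333$ & $0.259$ & $0.211$ & $0.167$ & $0$\\
\bottomrule
\end{tabular}
\caption{Speed thresholds, as fractions of $s^*$.}
\end{table}

\subsection{Related Works}

The closest result is Theorem 5 of \cite{jacot}, together with its general form in their Appendix C.4. We know of no later improvement of these thresholds, and of no earlier lower bound on them. Li, Luo and Lyu \cite{li} obtain the limiting path along the top mode for matrix factorization. Kumar and Haupt \cite{kumar} prove convergence to a limiting path, with a rate, for homogeneous networks that need not be polynomial. They assume that the escape direction is a non-degenerate local optimum on the sphere, which in our notation reads $\kappa<0$. For polynomial leading terms we replace this by the sharp condition $\kappa<m-k$. It allows degenerate, non-isolated and unstable directions.

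Our dynamical tools are classical. Polar coordinates at a degenerate critical point underlie the work on Thom's gradient conjecture \cite{kmp,choi} and on the avoidance of non-strict saddles \cite{achour}. Solutions asymptotic to a ray of the leading term were constructed in \cite{adams,ccr}. We use the Lyapunov--Perron method, and a {\L}ojasiewicz argument with decaying forcing in the style of \cite{huang}. At hyperbolic equilibria, it is well known that eigenvalue ratios and resonances govern the existence and uniqueness of slow invariant manifolds \cite{cabre,haller}, and the condition $\kappa<m-k$ is of this type.

What is new here is the exact relation between the \emph{speed} of a direction and its \emph{instability}, the examples that attain it, and the consequences for training. For general saddles, the relation comes from a Chebyshev comparison argument of the kind found in \cite{rivlin}. For DLNs, it requires the escape directions of rank two and higher, which are absent from the list in \cite[Appendix C.1.1]{jacot}.

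\section{Deep Linear Networks and Homogeneous Saddles}

\subsection{Setup}

Let $m>k\ge2$ be integers and put $p=m-k$. A \emph{$(k,m)$-loss} is a $C^2$ function on $\R^P$, $P\ge2$, of the form
\[
\cL=\cL(0)+H+\cE,\qquad \|\nabla\cE(\theta)\|=O(\|\theta\|^{m-1}),\quad \|\nabla^2\cE(\theta)\|=O(\|\theta\|^{m-2})\quad(\theta\to0),
\]
where $H\neq0$ is a homogeneous polynomial of degree $k$. As in \cite[Appendix C.4]{jacot}, speeds are measured against $s^*=k\max_{\|\theta\|=1}|H(\theta)|$.

A DLN of depth $L\ge2$ and hidden width $w$ has parameters $\theta=(W_L,\dots,W_1)$ and represents the matrix $A_\theta=W_L\cdots W_1\in\R^{n_L\times n_0}$. Its loss is $\cL(\theta)=C(A_\theta)$ for a convex $C^2$ cost $C$. We assume that $\Gamma=-\nabla C(0)$ is non-zero, and write $s_1\ge s_2\ge\cdots$ for its singular values and $u_j,v_j$ for its singular vectors. Then $\cL$ is an $(L,2L)$-loss with
\[
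H(\theta)=-\langle\Gamma,A_\theta\rangle,\qquad p=L,\qquad s^*=L^{-\frac{L-2}2}s_1 .
\]
Gradient flow commutes with orthogonal changes of basis in the hidden layers (\emph{rotations}), and with padding a narrow network by zeros (\emph{inclusion}).

\subsection{Escape Paths and Matching}

An \emph{escape direction} of speed $s>0$ is a unit vector $\rho$ with $\nabla H(\rho)=-s\rho$. Its \emph{ray} $\{r\rho:r>0\}$ is a gradient flow path of $H$. The \emph{exponents} of $\rho$ are the eigenvalues of
\[
B_\rho=-s^{-1}\nabla^2H(\rho)-I\quad\text{on }\rho^\perp,
\]
and $\kappa(\rho)$ denotes the largest one. Under the flow of $H$, an infinitesimal angular deviation from the ray can grow like $r^{\kappa(\rho)}$.

An \emph{escape path of speed $s>0$} is a non-zero gradient flow path $x$ such that $x(t)\to0$ and $\|x\|^{1-k}\partial_t\|x\|\to s$ as $t\to-\infty$. We identify paths that differ by a time shift, and write $x[r]$ for the first point of norm $r$ on a path $x$. An escape path $x$ of $H$ and an escape path $\tilde x$ of $\cL$ \emph{match} if
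\[
\|x[r]-\tilde x[r]\|=O(r^{p+1})\qquad(r\to0).
\]
This is the closeness required in \cite{jacot}, stated without reference to time (Lemma \ref{lem:time}).

Let $\theta_\alpha$ be the gradient flow of $\cL$ started at $\alpha\theta_0$. We say that $\theta_\alpha$ \emph{converges to} an escape path $x$ if $\theta_\alpha[r]\to x[r]$ as $\alpha\searrow0$, for all small $r$. By continuous dependence, there are then times $t_\alpha$ with $\theta_\alpha(t_\alpha+t)\to x(t)$ for every $t$ in the domain of $x$. If the flow of $H$ started at $\theta_0$ enters $\{H<0\}$, then its direction converges to an escape direction, which we call $\rho(\theta_0)$ (Appendix \ref{app:polar}).

We ask for which speeds $s$ the following two properties hold.
\begin{description}
\item[Bijection:] every escape path of $H$ of speed $s$ matches exactly one escape path of $\cL$, and conversely.
\item[Limit:] for every $\theta_0$ such that $\rho(\theta_0)$ has speed $s$, the flow $\theta_\alpha$ converges to the match of the ray of $\rho(\theta_0)$.
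\end{description}
In our counterexamples the second property fails in a strong way. Given $\rho$ of speed $s$, we say that the flow from $\alpha\rho$ \emph{accelerates} if there is $s'>s$ such that every sequence $\alpha_n\searrow0$ has a subsequence along which the flow converges to an escape path of speed at least $s'$.

\section{The Threshold for General Saddles}

On $(\frac\pi{2k},\frac\pi k)$, the function $\psi\mapsto-\tan(k\psi)\cot\psi$ decreases from $+\infty$ to $0$. Let $\psi$ be the point where it equals $m-k$, and set
\[
c(k,m)=-\cos k\psi=\frac1{m-k+1}\cdot\frac{\sin((k-1)\psi)}{\sin\psi}.
\]

\begin{thm}\label{thm:general}
Let $m>k\ge2$.
\begin{enumerate}
\item For every $(k,m)$-loss, Bijection and Limit hold at all speeds $s>c(k,m)s^*$.
\item There is a polynomial $(k,m)$-loss on $\R^2$ with an escape direction $\rho$ of speed $c(k,m)s^*$ such that the ray of $\rho$ has no match and the flow from $\alpha\rho$ accelerates.
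\end{enumerate}
\end{thm}

The second expression for $c(k,m)$ shows that the constant $\frac{k-1}{m-k+1}$ of \cite{jacot} is optimal for $k=2$ and for no other $k$. The first shows that $c(k,m)<1$, so the optimal paths survive every perturbation of higher order. For $m=2k$, the threshold is also attained by a rank-one tensor regression (Remark \ref{rem:tensor}).

Under random initialization no condition on the speed is needed, and no non-degeneracy condition either.

\begin{cor}\label{cor:ae}
For every $(k,m)$-loss and almost every $\theta_0$ from which the flow of $H$ enters $\{H<0\}$, the ray of $\rho(\theta_0)$ has a unique match, and $\theta_\alpha$ converges to it.
\end{cor}

\section{The Threshold for Deep Linear Networks}

\subsection{Exact Value}

Define
\[
c_3=\frac1{\sqrt6+\sqrt2},\qquad c_4=\frac1{3+\sqrt3},\qquad c_L=\frac1{L+1}\quad\text{for }L=2\text{ and }L\ge5 .
\]

\begin{thm}\label{thm:dln}
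Let $L\ge2$.
\begin{enumerate}
\item For every DLN of depth $L$ and every cost, Bijection and Limit hold at all speeds $s>c_Ls^*$.
\item There is a strongly convex MSE cost on $2\times2$ matrices for which, at every width $w\ge2$, some escape direction $\rho$ has speed $c_Ls^*$, its ray has no match, and the flow from $\alpha\rho$ accelerates.
\end{enumerate}
In particular, the conclusion of \cite[Theorem 5]{jacot} holds for all $s>c_Ls^*$, and can fail at $s=c_Ls^*$.
\end{thm}

Two instabilities compete. A mode that is being learned can be overtaken by an unused, faster mode, and this gives the value $\frac1{L+1}$. Two modes that grow together can also rotate into one another. The second effect sets the threshold exactly at depths $3$ and $4$. At depth $5$ it falls short of the first by about one percent.

\subsection{First Path from an Aligned Initialization}

For $s_i>0$, let $\rho_i$ be the inclusion of the width-one network $L^{-1/2}(u_i,1,\dots,1,v_i^T)$. It is an escape direction of speed $s^*s_i/s_1$. When the modes decouple exactly, as in \cite{saxe}, the flow from $\alpha\rho_i$ stays on this ray. The next theorem says when that picture survives a coupling between the modes.

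\begin{thm}\label{thm:aligned}
Assume that $s_1>s_2$, and let $\theta_0=\rho_i$ with $i\ge2$ and $s_i>0$.
\begin{enumerate}
\item If $s_1<(L+1)s_i$, then $\theta_\alpha$ converges to the unique match of the ray of $\rho_i$.
\item If $s_1\ge(L+1)s_i$ and $\mu:=\nabla^2C(0)[u_iv_i^T,\,u_1v_i^T+u_iv_1^T]\ne0$, then $\theta_\alpha$ converges, up to a rotation, to the unique match of the optimal ray $\rho_1$.
\end{enumerate}
\end{thm}

For the cost $\frac12\|AX-Y\|_F^2$ we have $\mu=v_i^TXX^Tv_1$, which is non-zero for generic inputs. The size of $\mu$ plays no role: no coupling diverts the flow in the first case, and any non-zero coupling diverts it in the second. The effect can persist to the end of training.

\begin{cor}\label{cor:jump}
Let $a>1$, and consider the cost on $2\times2$ matrices
\[
C(A)=\tfrac12(aA_{11}+A_{22}-1)^2+\tfrac12(A_{12}+\eta A_{22})^2+\tfrac12A_{21}^2,
\]
with $\theta_0=\rho_2$. For each sufficiently small $\eta\ne0$, and then all sufficiently small $\alpha$,
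\[
\lim_{t\to\infty}A_{\theta_\alpha(t)}=
\begin{pmatrix}0&-\eta\\0&1\end{pmatrix}\ \text{ if }a<L+1,
\qquad
\lim_{t\to\infty}A_{\theta_\alpha(t)}=
\begin{pmatrix}1/a&0\\0&0\end{pmatrix}\ \text{ if }a\ge L+1 .
\]
\end{cor}

\subsection{Sketch of Proof}

We use $\sigma=\log\|\theta\|$ as time. The angular deviation $y$ from an escape direction $\rho$ then satisfies $y'=B_\rho y+O(\|y\|^2)+O(e^{p\sigma})$. Starting on the ray at radius $\alpha$, the remainder of the loss creates a deviation of order $\alpha^p$. By the time the radius is of order one, this has been amplified by $\alpha^{-\kappa(\rho)}$. It is negligible if $\kappa(\rho)<p$. If $\kappa(\rho)=p$, all scales between $\alpha$ and $1$ contribute equally, and their sum diverges like $\log(1/\alpha)$. This resonance destroys the match and drives the flow to a faster direction.

It remains to maximize $\kappa(\rho)$ at a given speed. For general $H$ we restrict to a great circle, where a rescaled Chebyshev polynomial is extremal. For DLNs we split the Hessian into blocks indexed by pairs of modes. Two active modes whose amplitudes have ratio $\lambda$ give a non-negative block, with Perron eigenvalue $\lambda^{L-2}+\lambda^{L-4}+\dots+\lambda^{2-L}$. Such a pair forces $s^*/s\ge(1+\lambda^2)^{(L-2)/2}$. Comparing these two quantities gives $c_L$.

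\section{Characterization of the Regimes of Escape}

It is suggested in \cite[Appendix C.4]{jacot} that slow paths may admit no speed-preserving bijection at all. Such a bijection does exist at every positive speed, if one accepts an arbitrarily small loss in the exponent.

\begin{prop}\label{prop:all}
For every $(k,m)$-loss and every $\epsilon>0$, there is a bijection $x\mapsto\tilde x$ between the escape paths of positive speed of $H$ and those of $\cL$, which preserves the speed and satisfies $\|x[r]-\tilde x[r]\|=O(r^{p+1-\epsilon})$.
\end{prop}

Slow paths thus always exist, and the threshold decides whether training is guaranteed to follow them.

\medskip\noindent\textbf{Above the threshold:}
\begin{enumerate}
\item The correspondence has error $O(r^{p+1})$, and this property determines it.
\item Whenever the flow of $H$ selects such a speed, the true flow selects the same direction.
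\end{enumerate}
\textbf{At the threshold:}
\begin{enumerate}
\item The error $O(r^{p+1})$ can be unattainable, although $O(r^{p+1-\epsilon})$ is attained.
\item The true flow can abandon a ray on which it starts exactly. The same can happen at every lower positive speed (Appendix \ref{app:general} and Theorem \ref{thm:aligned}, for the general case and for $s\le s^*/(L+1)$ in DLNs).
\end{enumerate}

\section{Conclusion}

The leading Taylor term of a DLN describes every escape faster than $c_Ls^*$, and this range cannot be enlarged, even for least squares in dimension two. The threshold tends to zero with the depth. This is a feature of matrix products, since for general losses of the same orders it tends to $0.442\ldots$

Our counterexamples concern structured initializations. Under a Gaussian initialization, unstable directions are selected with probability zero, so the examples do not contradict the Saddle-to-Saddle conjecture of \cite{jacot}. We have not treated paths of speed zero, nor the later saddles of training.

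\appendix
\bigskip\noindent The Appendix has four parts.
\begin{itemize}
\item Section \ref{app:local} analyzes the flow near one escape direction, and proves Corollary \ref{cor:ae} and Proposition \ref{prop:all}.
\item Section \ref{app:general} proves Theorem \ref{thm:general}.
\item Section \ref{app:dln} proves Theorems \ref{thm:dln} and \ref{thm:aligned} and Corollary \ref{cor:jump}.
\item Section \ref{app:tech} contains two technical lemmas.
\end{itemize}

\section{Dynamics near an Escape Direction}\label{app:local}

\subsection{Polar Coordinates}\label{app:polar}

Let $f$ be the restriction of $-H$ to the unit sphere, and let $h=\frac1k\log f$ on $\{f>0\}$. Their gradients are taken on the sphere. The critical points of $h$ are the escape directions. At such a point $\rho$, the speed is $kf(\rho)$ and the Hessian of $h$ is $B_\rho$.

Write $\theta=r\omega$ with $\|\omega\|=1$, and set $b=r^{1-k}\nabla\cE(r\omega)$. Both $b$ and $\partial_\omega b$ are $O(r^p)$. Gradient flow on $\cL$ reads
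\begin{equation}\label{eq:polar}
\dot r=r^{k-1}\big(kf(\omega)-\langle b,\omega\rangle\big),\qquad
\dot\omega=r^{k-2}\big(\nabla f(\omega)-b+\langle b,\omega\rangle\omega\big).
\end{equation}
Fix a small $f_0>0$ and let $\sigma=\log r$. There are $\sigma_*<0$ and $K>0$, with $Ke^{p\sigma_*}\le1$, such that on $\{f\ge f_0,\ \sigma\le\sigma_*\}$ we have $\dot r>0$ and
\begin{equation}\label{eq:sphere}
\omega'=\nabla h(\omega)+F(\sigma,\omega),\qquad \|F\|+\|\partial_\omega F\|\le Ke^{p\sigma}.
\end{equation}
Here a prime denotes $d/d\sigma$. The flow of $H$ is the case $F=0$, for all $\sigma\in\R$.

We use two classical facts due to {\L}ojasiewicz (see \cite{kmp}). First, a gradient flow of an analytic function that stays in a compact set converges to a critical point. Applied to $h$, this shows that $\rho(\theta_0)$ is well defined. Second, near a critical point $\rho$ we have $|h-h(\rho)|^{1-a}=O(\|\nabla h\|)$ for some $a\in(0,\frac12]$.

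\begin{lem}\label{lem:loj}
Along a solution of \eqref{eq:sphere}, let $\Phi(\sigma)=h(\omega(\sigma))+K^2e^{2p\sigma}/(2p)$.
\begin{enumerate}
\item $\Phi$ is strictly increasing.
\item Each escape direction $\rho$ in $\{f>f_0\}$ has a neighborhood $U$ and constants $K_1,a>0$ with the following property. If the solution stays in $U$ on $[\sigma_0,\sigma_1]$ and $\Phi(\sigma_0)>h(\rho)$, then its length on this interval is at most $K_1(\Phi(\sigma_1)-h(\rho))^a$.
\item Along an escape path of speed $s>0$, the direction $\omega$ converges as $r\to0$ to an escape direction of speed $s$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\varepsilon=Ke^{p\sigma}\le1$. Then
\[
\Phi'\ge\|\nabla h\|^2-\varepsilon\|\nabla h\|+\varepsilon^2\ge\tfrac14(\|\nabla h\|+\varepsilon)^2,
\]
which proves (1). Since $2(1-a)\ge1$, the {\L}ojasiewicz inequality gives $(\Phi-h(\rho))^{1-a}=O(\|\nabla h\|+\varepsilon)$ near $\rho$. Hence $K_1\big((\Phi-h(\rho))^a\big)'\ge\|\nabla h\|+\varepsilon\ge\|\omega'\|$ for some $K_1$, which proves (2).

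For (3), equation \eqref{eq:polar} gives $kf(\omega)\to s$, so \eqref{eq:sphere} applies with $f_0<s/k$. The function $\Phi$ has a finite limit at $-\infty$, so $\|\nabla h\|^2$ is integrable there. Hence $\omega(\sigma_n)\to\rho$ for some $\sigma_n\to-\infty$ and some escape direction $\rho$ of speed $s$. Moreover $\Phi\searrow h(\rho)$ as $\sigma\to-\infty$. By (2), for large $n$ the solution cannot leave $U$ when followed backwards from $\sigma_n$, and its length on $(-\infty,\sigma_n]$ tends to $0$.
\end{proof}

We record two consequences of (1). After decreasing $\sigma_*$, a solution that starts in $\{f\ge2f_0\}$ stays in $\{f>f_0\}$ up to time $\sigma_*$. Also, any solution in $\{f\ge f_0\}$ defined near $\sigma=-\infty$ gives an escape path of speed $k\lim f(\omega)$, because this limit exists and $\int dr/\dot r$ diverges at $r=0$.

Near an escape direction $\rho$, we use the orthogonal projection $y$ of $\omega$ on $\rho^\perp$ as a coordinate. With $B=B_\rho$, and keeping the name $F$ for the projected forcing, equation \eqref{eq:sphere} becomes
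\begin{equation}\label{eq:chart}
y'=By+N(y)+F(\sigma,y),\qquad N(y)=O(\|y\|^2),\quad DN(y)=O(\|y\|).
\end{equation}
If $\beta$ is not an exponent of $\rho$, we write $g$ for its distance to the set of exponents. We write $\Pi_-$ and $\Pi_+$ for the spectral projections of the symmetric matrix $B$ below and above $\beta$.

\subsection{Matching}

\begin{prop}\label{prop:match}
Suppose that $\beta\in(0,p]$ is not an exponent of $\rho$. There is a bijection $x\mapsto\tilde x$ between the escape paths of $H$ and of $\cL$ with limiting direction $\rho$, such that $\|x[r]-\tilde x[r]\|=O(r^{1+\beta})$. If $\kappa(\rho)<p$, each of these paths has exactly one match.
\end{prop}

\begin{proof}
Precompose $N$ and $F(\sigma,\cdot)$ with the projection on a small ball around $0$. For a sufficiently negative $\sigma_1$, the maps $G_0=N$ and $G_1=N+F$ are then globally $\frac g4$-Lipschitz in $y$ for $\sigma\le\sigma_1$. The escape paths of $H$ (for $j=0$) and of $\cL$ (for $j=1$) with direction $\rho$ correspond bijectively to the solutions of $y'=By+G_j(\sigma,y)$ on $(-\infty,\sigma_1]$ that tend to $0$ at $-\infty$.

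For continuous $z$, let $\|z\|_\beta=\sup_{\sigma\le\sigma_1}e^{-\beta\sigma}\|z(\sigma)\|$. If $\|D\|_\beta<\infty$, the only solution of $z'=Bz+D$ with $\|z\|_\beta<\infty$ and $\Pi_+z(\sigma_1)=0$ is
\[
\mathcal ID(\sigma)=\int_{-\infty}^\sigma e^{(\sigma-u)B}\Pi_-D(u)\,du-\int_\sigma^{\sigma_1}e^{(\sigma-u)B}\Pi_+D(u)\,du,
\]
and $\|\mathcal ID\|_\beta\le\frac2g\|D\|_\beta$.

Let $y_0$ solve the equation with $j=0$. The map $z\mapsto\mathcal I\big(G_1(\cdot,y_0+z)-G_0(\cdot,y_0)\big)$ preserves finiteness of the norm, because $\beta\le p$, and it is a $\frac12$-contraction. So exactly one solution $y_1$ of the equation with $j=1$ satisfies
\[
\|y_1-y_0\|_\beta<\infty,\qquad \Pi_+(y_1-y_0)(\sigma_1)=0 .
\]
The same argument applies with the indices exchanged, so this relation is a bijection. It preserves convergence to $0$, because $\beta>0$.

If $\kappa(\rho)<p$, take $\beta=p$. Then $\Pi_+=0$, and the relation is exactly matching. Matching paths have the same limiting direction, so there are no other matches.
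\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Group the paths by their limiting direction, using Lemma \ref{lem:loj}(3). For each direction, apply Proposition \ref{prop:match} with some positive $\beta\in(p-\epsilon,p]$ that is not an exponent.
\end{proof}

\subsection{The Limit of Vanishing Initialization}

\begin{prop}\label{prop:limit}
Assume that $\kappa(\rho)<p$, and let $\theta_n\to0$ be non-zero. Suppose that there are solutions $\bar\omega_n:[0,\infty)\to\{f\ge2f_0\}$ of $\omega'=\nabla h(\omega)$ which converge to $\rho$ uniformly in $n$, and which satisfy $\theta_n/\|\theta_n\|=\bar\omega_n(0)+O(\|\theta_n\|^p)$. Then the flow of $\cL$ from $\theta_n$ converges to the match of the ray of $\rho$. In particular, $\theta_\alpha$ converges to this match whenever $\rho(\theta_0)=\rho$.
\end{prop}

\begin{proof}
Choose $\beta\in(\kappa(\rho),p)$, and then $\delta$ such that $\|DN\|\le\beta-\kappa(\rho)$ on the ball of radius $2\delta$. Choose $T$ such that after time $T$ every $\bar\omega_n$ lies in the chart, with coordinate $\|\bar y_n\|\le\delta$.

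Let $\sigma_n=\log\|\theta_n\|$, and let $\omega_n$ be the solution of \eqref{eq:sphere} given by the flow from $\theta_n$. By Gr\"onwall's inequality on an interval of length $T$, we have $\|\omega_n(\sigma_n+T)-\bar\omega_n(T)\|=O(e^{p\sigma_n})$. After that time, $z(\sigma)=y_n(\sigma)-\bar y_n(\sigma-\sigma_n)$ satisfies $\|z\|'\le\beta\|z\|+Ke^{p\sigma}$ almost everywhere, as long as $\|z\|\le\delta$. Since $\beta<p$, this gives
\begin{equation}\label{eq:track}
\|y_n(\sigma)-\bar y_n(\sigma-\sigma_n)\|\le K_2e^{p\sigma}\qquad(\sigma_n+T\le\sigma\le\sigma_1).
\end{equation}
Here $K_2$ does not depend on $n$, and $\sigma_1\le\sigma_*$ is chosen so that $K_2e^{p\sigma_1}<\delta$.

For fixed $\sigma$ we have $\bar y_n(\sigma-\sigma_n)\to0$. By Arzel\`a--Ascoli, every subsequence of $(y_n)$ has a further subsequence that converges locally uniformly on $(-\infty,\sigma_1]$. The limit solves \eqref{eq:chart} and satisfies $\|y\|\le K_2e^{p\sigma}$. It is therefore the unique match of the ray, and the whole sequence converges.

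Now suppose that $\rho(\theta_0)=\rho$. Let $x$ be the flow of $H$ from $\theta_0$, and pick $t_0$ with $H(x(t_0))<0$. The path $\alpha^{-1}\theta_\alpha(\alpha^{2-k}t)$ follows the vector field $-\nabla H-\alpha^{1-k}\nabla\cE(\alpha\,\cdot)$, whose second term is $O(\alpha^p)$ on bounded sets. It thus equals $x(t)+O(\alpha^p)$ on $[0,t_0]$. We apply the first part to the points $\theta_\alpha(\alpha^{2-k}t_0)$, with $\bar\omega_n(0)=x(t_0)/\|x(t_0)\|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ae}]
By \eqref{eq:polar}, the direction of the flow of $H$ follows the gradient flow of $H$ on the sphere, up to a change of time. If $\kappa(\rho)>0$, the Hessian of this function at $\rho$ has a negative eigenvalue. For a smooth function on a Riemannian manifold, the initial points whose gradient flow converges to such a critical point form a null set \cite{bah}. So $\kappa(\rho(\theta_0))\le0<p$ for almost every $\theta_0$ under consideration, and Propositions \ref{prop:match} and \ref{prop:limit} apply.
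\end{proof}

\subsection{Resonance}

\begin{prop}\label{prop:res}
Let $\cE$ be a homogeneous polynomial of degree $m$. Suppose that $B_\rho\xi=\nu\xi$ for some $\xi\in\rho^\perp$ and $\nu\ge p$, and that $\langle\nabla\cE(\rho),\xi\rangle\ne0$. Then the flow from $\alpha\rho$ accelerates. If $\nu=p$, the ray of $\rho$ also has no match.
\end{prop}

\begin{proof}
Let $s$ be the speed of $\rho$, and let $\mu_0=-\langle\nabla\cE(\rho),\xi\rangle/s\neq0$. By \eqref{eq:polar},
\[
\langle F(\sigma,y),\xi\rangle=e^{p\sigma}\big(\mu_0+O(\|y\|+e^{p\sigma})\big).
\]
Fix $\beta\in(p/2,p)$ that is not an exponent. If $y$ solves \eqref{eq:chart} on $[\sigma_0,\sigma_1]$ and satisfies $\|y\|\le Me^{\beta\sigma}$ there, then
\begin{equation}\label{eq:res}
\Big[e^{-\nu\sigma}\langle y(\sigma),\xi\rangle\Big]_{\sigma_0}^{\sigma_1}
=\int_{\sigma_0}^{\sigma_1}e^{(p-\nu)\sigma}\big(\mu_0+O(e^{(2\beta-p)\sigma})\big)\,d\sigma .
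\end{equation}
The implied constant depends on $M$ but not on $\sigma_0$. For fixed $M$ and $\sigma_1$, the right side tends to infinity in modulus as $\sigma_0\to-\infty$. If $\nu=p$ and $y$ were a match of the ray, the left side would stay bounded. So there is no match.

The flow from $\alpha\rho$ has $y(\sigma_0)=0$ at $\sigma_0=\log\alpha$. Fix $\delta$ so small that the ball $\|y\|\le\delta$ lies in the neighborhood $U$ of Lemma \ref{lem:loj}, and that $\|N(y)\|\le\frac g4\|y\|$ on it. Fix $\sigma_1\le\sigma_*$, and suppose that $\|y\|\le\delta$ on $[\sigma_0,\sigma_1]$. We integrate $\Pi_-y$ forwards from $\sigma_0$ and $\Pi_+y$ backwards from $\sigma_1$. For $M=\max_{[\sigma_0,\sigma_1]}e^{-\beta\sigma}\|y\|$, this gives
\[
M\le\delta e^{-\beta\sigma_1}+\tfrac2g\big(\tfrac g4M+K\big).
\]
So $M$ is bounded independently of $\alpha$. The left side of \eqref{eq:res} is bounded too, which is impossible for small $\alpha$. Since $\sigma_1$ was arbitrary, the first time $\sigma_\alpha$ at which $\|y\|=\delta$ exists for small $\alpha$, and it tends to $-\infty$.

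On $[\sigma_0,\sigma_\alpha]$ the solution has length at least $\delta$, and $\Phi(\sigma_0)>h(\rho)$. By Lemma \ref{lem:loj}, we have $\Phi\ge h(\rho)+\delta'$ on $[\sigma_\alpha,\sigma_*]$, where $\delta'=(\delta/K_1)^{1/a}$. By Arzel\`a--Ascoli, every sequence $\alpha_n\searrow0$ has a subsequence along which the solutions converge locally uniformly on $(-\infty,\sigma_*]$. The limit solves \eqref{eq:sphere} and has $\Phi\ge h(\rho)+\delta'$ everywhere. It is an escape path of speed at least $e^{k\delta'}s$.
\end{proof}

\section{Proofs for General Saddles}\label{app:general}

Let $T_k$ be the Chebyshev polynomial, so that $T_k(\cos\phi)=\cos k\phi$.

\begin{lem}\label{lem:cheb}
Let $\rho$ have speed $cs^*$. If $c=1$, then $\kappa(\rho)\le0$. Otherwise, write $c=-\cos k\phi$ with $\phi\in(\frac\pi{2k},\frac\pi k)$. Then
\[
\kappa(\rho)\le-\tan(k\phi)\cot\phi .
\]
Equality holds on $\R^2$ for $H_\phi(x)=\|x\|^kT_k(x_1\cos\phi/\|x\|)$ and $\rho=(1,0)$.
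\end{lem}

\begin{proof}
Scale $H$ so that $\max|f|=1$. Then $f(\rho)=c$ and the speed is $kc$. If $c=1$, then $\rho$ maximizes $h$, so $\kappa(\rho)\le0$. Assume that $c<1$, and let $\xi\perp\rho$ be a unit vector.

The even part of $t\mapsto f(\rho\cos t+\xi\sin t)$ equals $Q(\cos t)$, for a polynomial $Q$ of degree at most $k$ with the parity of $k$. It satisfies $|Q|\le1$ on $[-1,1]$ and $Q(1)=c$. Differentiating twice at $t=0$ gives $\langle\xi,B_\rho\xi\rangle=-Q'(1)/(kc)$.

We compare $Q$ with $Q_*(x)=-T_k(x\cos\phi)$. The two agree at $1$, and by parity also at $-1$. Hence $Q_*-Q=(1-x^2)S$ with $\deg S\le k-2$. Since $\phi<\pi/k$, the points $x_j=\cos(j\pi/k)/\cos\phi$, for $1\le j\le k-1$, form a decreasing sequence in $(-1,1)$. We have $Q_*(x_j)=(-1)^{j-1}$, and therefore $(-1)^{j-1}S(x_j)\ge0$. The $j$-th Lagrange polynomial of these $k-1$ nodes has sign $(-1)^{j-1}$ at $x=1$. Interpolation gives $S(1)\ge0$, that is,
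\[
-Q'(1)\le-Q_*'(1)=\cos\phi\;T_k'(\cos\phi)=k\sin(k\phi)\cot\phi .
\]
Dividing by $kc$ proves the bound.

The function $H_\phi$ is a homogeneous polynomial, because $T_k$ has the parity of $k$. On the unit circle $f(\cos t,\sin t)=Q_*(\cos t)$. So $\max|f|=1$, the vector $(1,0)$ is an escape direction of speed $kc$, and $Q=Q_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(1) If $c(k,m)<c<1$, then $\phi>\psi$ in Lemma \ref{lem:cheb}. So $\kappa(\rho)<p$ for every direction of speed above $c(k,m)s^*$. We conclude by Lemma \ref{lem:loj}(3) and Propositions \ref{prop:match} and \ref{prop:limit}.

(2) Take $\cL(x)=H_\psi(x)+x_1^{m-1}x_2$, with $\rho=(1,0)$ and $\xi=(0,1)$. Then $B_\rho\xi=p\xi$ and $\langle\nabla\cE(\rho),\xi\rangle=1$, so Proposition \ref{prop:res} applies. Replacing $\psi$ by any $\phi\in(\frac{\pi}{2k},\psi)$ gives acceleration at every smaller fraction of $s^*$.
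\end{proof}

\begin{rem}\label{rem:tensor}
Let $m=2k$, and let $T$ be the symmetric tensor with $\langle T,x^{\otimes k}\rangle=-H_\psi(x)$. Fit $Z=x^1\otimes\dots\otimes x^k$, with $x^\ell\in\R^2$, using the least-squares cost $-\langle T,Z\rangle+\frac12\langle Z,\Sigma Z\rangle$, where $\Sigma\succ0$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal \cite{banach}. So $\rho=(e_1,\dots,e_1)/\sqrt k$ has speed $c(k,2k)s^*$. By symmetry, $\xi=(e_2,\dots,e_2)$ is an eigenvector of $B_\rho$ with eigenvalue $p$. Proposition \ref{prop:res} thus applies for generic $\Sigma$.
\end{rem}

\section{Proofs for Deep Linear Networks}\label{app:dln}

\subsection{Escape Directions and Their Exponents}

\begin{lem}\label{lem:dirs}
Up to a rotation and orthogonal changes of the input and output bases, the escape directions of speed $s$ are exactly the parameters with
\[
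W_\ell=D\oplus0\ \text{ for all }\ell,\qquad D=\diag(d_1,\dots,d_n),\qquad\Gamma=\diag(b_1,\dots,b_n)\oplus\Gamma',
\]
where $d_i>0$, $b_id_i^{L-2}=s$ and $\sum_id_i^2=1/L$.
\end{lem}

\begin{proof}
The equation $\nabla H(\rho)=-s\rho$ reads
\[
sW_\ell=(W_L\cdots W_{\ell+1})^T\,\Gamma\,(W_{\ell-1}\cdots W_1)^T\qquad(1\le\ell\le L).
\]
It implies $W_\ell W_\ell^T=W_{\ell+1}^TW_{\ell+1}$. As in \cite{arora}, we take a singular value decomposition of $W_1$ and then choose a basis of each subsequent layer in turn, to obtain $W_\ell=D\oplus0$. The equations for $\ell=1$ and $\ell=L$ then give the stated form of $\Gamma$. The converse follows by substitution.
\end{proof}

Define
\[
q(\lambda)=\sum_{j=1}^{L-1}\lambda^{L-2j}.
\]
Then $q(\lambda)=q(1/\lambda)$ and $q(1)=L-1$. For $L\ge3$, the function $q$ is strictly increasing on $[1,\infty)$.

\begin{lem}\label{lem:spec}
Let $\rho$ be as in Lemma \ref{lem:dirs}, and let $\mathcal M=-s^{-1}\nabla^2H(\rho)$.
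\begin{enumerate}
\item Every eigenvalue of $\mathcal M$ is at most $\max\big\{\max_{i,j}q(d_j/d_i),\ \max_i\|\Gamma'\|_{op}/b_i\big\}$.
\item For $i\ne j$, the number $q(d_j/d_i)$ is an eigenvalue. It has an eigenvector whose entries $(i,j)$ and $(j,i)$ are positive in every layer, and whose other entries vanish.
\item If $\Gamma'v=b'u$ and $\Gamma'^Tu=b'v$ for unit vectors $u,v$, then $(ue_i^T,0,\dots,0,e_iv^T)$ is an eigenvector with eigenvalue $b'/b_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Split a perturbation $X_\ell$ of $W_\ell$ into blocks $X_\ell^{00},X_\ell^{01},X_\ell^{10},X_\ell^{11}$, where the index $0$ refers to the first $n$ coordinates. Expanding $\langle\Gamma,A_{\rho+X}\rangle$ to second order and using $b_id_i^{L-2}=s$, we obtain
\begin{align*}
\tfrac12\langle X,\mathcal MX\rangle
={}&\sum_{i,j\le n}\ \sum_{\ell>\ell'}(d_j/d_i)^{\ell-\ell'-1}(X_\ell)_{ij}(X_{\ell'})_{ji}
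+\sum_{\ell=2}^L\operatorname{Tr}\big(X_\ell^{01}X_{\ell-1}^{10}\big)\\
&+s^{-1}\big\langle\Gamma',\ X_L^{10}D^{L-2}X_1^{01}+\mathbf 1_{L=2}\,X_2^{11}X_1^{11}\big\rangle .
\end{align*}
The three terms involve disjoint sets of variables, and the remaining variables contribute the eigenvalue $0$.

The second term has eigenvalues $\pm1$, and $1\le q(1)$. The third is a direct sum of bilinear forms with matrices $\Gamma'/b_i$ (when $L=2$, every $b_i$ equals $s$). Its eigenvalues are at most $\max_i\|\Gamma'\|_{op}/b_i$, and it gives (3).

The first term splits over the unordered pairs $\{i,j\}$. For $i=j$, its matrix is $\mathbf 1\mathbf 1^T-I$, with top eigenvalue $L-1=q(1)$. For $i\ne j$, put $\lambda=d_j/d_i$, $x_\ell=(X_\ell)_{ij}$ and $y_\ell=(X_\ell)_{ji}$. The contribution of the pair is $x^TJ(\lambda)y$, where
\[
J(\lambda)_{\ell\ell'}=\begin{cases}\lambda^{\ell-\ell'-1}&\ell>\ell',\\0&\ell=\ell',\\\lambda^{\ell-\ell'+1}&\ell<\ell'.\end{cases}
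\]
Take $x_\ell=\lambda^{\ell-(L+1)/2}$ and $y_\ell=1/x_\ell$. Then
\[
(Jy)_\ell=x_\ell\Big(\sum_{\ell'<\ell}\lambda^{L-2\ell'}+\sum_{\ell'>\ell}\lambda^{L-2(\ell'-1)}\Big)=q(\lambda)x_\ell .
\]
Since $J(\lambda)^T=J(1/\lambda)$, we also have $J^Tx=q(\lambda)y$. So $(x,y)$ is a positive eigenvector of the non-negative matrix $\left(\begin{smallmatrix}0&J\\J^T&0\end{smallmatrix}\right)$, whose spectral radius is therefore $q(\lambda)$. This proves (1) and (2).
\end{proof}

\subsection{Proof of Theorem \ref{thm:dln}}

\begin{proof}
\textbf{(1) Above the threshold.} Let $\rho$ have speed $s>c_Ls^*$, so that $s^*/s<1/c_L\le L+1$. It suffices to show that all eigenvalues of $\mathcal M$ are smaller than $L+1$. Indeed, this gives $\kappa(\rho)<L=p$, and we conclude as for Theorem \ref{thm:general}.

In the notation of Lemma \ref{lem:dirs}, we have $s^*=s_1(\sum_jd_j^2)^{(L-2)/2}$. It follows that
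\[
\|\Gamma'\|_{op}/b_i\le s_1d_i^{L-2}/s\le s^*/s<L+1 .
\]
We also have $q(1)<L+1$. Finally, let $i\ne j$ with $\lambda=d_j/d_i\ge1$. Then
\begin{equation}\label{eq:pair}
(1+\lambda^2)^{\frac{L-2}2}=\frac{b_i(d_i^2+d_j^2)^{\frac{L-2}2}}s\le\frac{s^*}s<\frac1{c_L},
\end{equation}
and Lemma \ref{lem:num} gives $q(\lambda)<L+1$. Lemma \ref{lem:spec}(1) now gives the claim.

\textbf{(2) At the threshold.} Let
\[
\Gamma=\begin{pmatrix}1&0\\0&b\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
C(A)=\tfrac12\big\|A\Sigma^{1/2}-\Gamma\Sigma^{-1/2}\big\|_F^2 .
\]
Then $-\nabla C(0)=\Gamma$, and $\cE(\theta)=\frac12\langle A_\theta\Sigma,A_\theta\rangle$ is homogeneous of degree $2L$. For a perturbation $\xi$, let $\dot A$ be the derivative of $A_\theta$ at $\rho$ along $\xi$. Then $\langle\nabla\cE(\rho),\xi\rangle=\langle A_\rho\Sigma,\dot A\rangle$.

\emph{Case $L=2$ or $L\ge5$.} Take $b=1/(L+1)$ and $\rho=\rho_2$, which has speed $c_Ls^*$. By Lemma \ref{lem:spec}(3), the inclusion $\xi$ of the width-one parameters $(e_1,0,\dots,0,e_1^T)$ is an eigenvector of $\mathcal M$ with eigenvalue $1/b=L+1$. The matrices $A_\rho$ and $\dot A$ are positive multiples of $e_2e_2^T$ and $e_1e_2^T+e_2e_1^T$. Hence $\langle A_\rho\Sigma,\dot A\rangle>0$.

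\emph{Case $L=3$ or $L=4$.} Take $b=2-\sqrt3$, and let $\rho$ be the direction of rank two in Lemma \ref{lem:dirs}. Then $\lambda=d_2/d_1$ satisfies $\lambda^{L-2}=1/b=2+\sqrt3$. The first inequality in \eqref{eq:pair} is now an equality. By Lemma \ref{lem:num}, the speed is $c_Ls^*$ and $q(\lambda)=L+1$. Let $\xi$ be the eigenvector of Lemma \ref{lem:spec}(2). The matrix $\dot A$ has zero diagonal and positive off-diagonal entries, and all entries of $A_\rho\Sigma$ are positive. Hence $\langle A_\rho\Sigma,\dot A\rangle>0$.

In both cases $\xi\perp\rho$ and $B_\rho\xi=L\xi$, so Proposition \ref{prop:res} applies with $\nu=p$. The last sentence of the theorem follows from Lemma \ref{lem:time} and the discussion after it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aligned}}

\begin{proof}
Lemma \ref{lem:spec}(1) gives $1+\kappa(\rho_j)\le\max\{L-1,s_1/s_j\}$. So part (1) follows from Propositions \ref{prop:match} and \ref{prop:limit}. These propositions also apply to $\rho_1$ and its rotations. It remains to prove part (2).

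By inclusion we may take $w=1$. The differences between the squared norms of the layers are conserved, so $\theta=(u,d,\dots,d,v^T)$ with $d=\|u\|=\|v\|>0$. Put $z=(u,v)$. We normalize the inner product so that $\|z\|^2=\frac12(\|u\|^2+\|v\|^2)$, and we use the time $\tau=\int d^{L-2}dt$. Then
\[
\partial_\tau z=Mz+V(z),\qquad M(u,v)=(\Gamma v,\Gamma^Tu),\qquad V(z)=-(\Delta v,\Delta^Tu),
\]
where $\Delta=\nabla C(A)+\Gamma=\nabla^2C(0)[A]+o(\|A\|)$ and $A=d^{L-2}uv^T$. The matrix $M$ is symmetric, and $\zeta_j=(u_j,v_j)$ is a unit eigenvector with eigenvalue $s_j$. On $\zeta_1^\perp$ all its eigenvalues are at most $s_2$.

Let $\varrho(\tau)=\alpha L^{-1/2}e^{s_i\tau}$ and $y=z-\varrho\zeta_i$. Then $y(0)=0$ and $\partial_\tau y=My+V(z)$. We have $\langle V(\varrho\zeta_i),\zeta_1\rangle=\varrho^{L+1}(-\mu/2+o(1))$ as $\varrho\to0$. Let $\zeta=-\operatorname{sign}(\mu)\zeta_1$. There are then constants $\delta,\varrho_0,K_3>0$ such that, as long as $\|y\|\le\delta\varrho$ and $\varrho\le\varrho_0$,
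\[
\|V(z)\|\le K_3\varrho^{L+1},\qquad\langle V(z),\zeta\rangle\ge\tfrac{|\mu|}4\varrho^{L+1}.
\]
Set $I_j(\tau)=\int_0^\tau e^{(s_j-(L+1)s_i)t}\,dt$, and let $y^\perp$ be the component of $y$ orthogonal to $\zeta$. Over the same time interval, variation of constants gives
\begin{equation}\label{eq:three}
\langle y,\zeta\rangle\ge\tfrac{|\mu|}4\varrho^{L+1}I_1,\qquad
\|y\|\le K_3\varrho^{L+1}I_1,\qquad
\|y^\perp\|\le K_3\varrho^{L+1}I_2 .
\end{equation}
Since $s_1\ge(L+1)s_i$, we have $I_1(\tau)\ge\tau$. Since also $s_1>s_2$, we have $I_2/I_1\to0$ as $\tau\to\infty$.

The time needed for $\varrho$ to reach any fixed value in $(0,\varrho_0]$ diverges as $\alpha\to0$. By the first bound in \eqref{eq:three}, for small $\alpha$ the equality $\|y\|=\delta\varrho$ occurs before that time. Let $\tau_\alpha$ be its first occurrence. We have just shown that $\varrho(\tau_\alpha)\to0$. The second bound then forces $\tau_\alpha\to\infty$, and the first and third bounds give
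\[
z(\tau_\alpha)/\varrho(\tau_\alpha)\longrightarrow\zeta_i+\delta\zeta .
\]

The flow of $H$ from $z(\tau_\alpha)$ is $e^{\tau M}z(\tau_\alpha)$. For small $\alpha$, the value of $f$ at its initial direction is bounded below by a positive constant, and its direction converges to $\zeta$ uniformly in $\alpha$. The convergence is also uniform in the time $\sigma$, because $d\sigma/d\tau\le s_1$. The direction $\zeta$ corresponds to $\rho_1$, or to its image under the rotation by $-I$ in every hidden layer. We conclude by applying Proposition \ref{prop:limit} to the points reached at time $\tau_\alpha$. The unique match commutes with rotations.
\end{proof}

\subsection{Proof of Corollary \ref{cor:jump}}

\begin{proof}
Here $\Gamma=\diag(a,1)$ and $\mu=\eta$. As above, we may take $w=1$, and $A_{\theta_\alpha(t)}$ has rank one. Let $R=(R_1,R_2,R_3)$ be the three residuals, so that $C=\frac12\|R\|^2$. In terms of $R$ and $x=A_{22}$, the equation $\det A=0$ reads
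\[
x(1+R_1-x)=a(R_2-\eta x)R_3 .
\]
At $R=0$ it has the simple roots $0$ and $1$. So there is $\epsilon_0>0$, uniform in $|\eta|\le1$, such that the rank-one matrices with $C<\epsilon_0$ form two disjoint sheets. One has $|x|<\frac14$, the other has $|x-1|<\frac14$, and $R$ is a coordinate system on each.

A flow that enters a sheet stays in a compact part of it, because $C$ decreases. Its accumulation points are critical points of $C$ on the manifold of rank-one matrices, and the only such point on the sheet is $R=0$. So the flow converges to $e_1e_1^T/a$ on the first sheet, and to $e_2e_2^T-\eta e_1e_2^T$ on the second. Entering a sheet is an open condition, so it suffices to find which sheet the limiting escape path enters.

If $a\ge L+1$, Theorem \ref{thm:aligned} shows that the limiting path is the match of the ray of $\rho_1$, up to a rotation. This ray is itself invariant under the flow of $\cL$, and $A$ tends to $e_1e_1^T/a$ along it. So the limiting path enters the first sheet.

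If $a<L+1$, the limiting path is the match of the ray of $\rho_2$. For $\eta=0$ this ray is invariant, and $A$ tends to $e_2e_2^T$ along it. The constants $K_2$ and $\sigma_1$ in \eqref{eq:track} can be chosen uniformly in $|\eta|\le1$, so all these matches satisfy $\|y\|\le K_2e^{p\sigma}$ on $(-\infty,\sigma_1]$. By Arzel\`a--Ascoli and uniqueness, they converge as $\eta\to0$ to the match for $\eta=0$. For small $\eta$ they therefore enter the second sheet.
\end{proof}

\section{Technical Results}\label{app:tech}

\begin{lem}\label{lem:num}
If $\lambda\ge1$ and $(1+\lambda^2)^{(L-2)/2}<1/c_L$, then $q(\lambda)<L+1$. For $L\in\{3,4\}$, both inequalities become equalities at $\lambda^{L-2}=2+\sqrt3$.
\end{lem}

\begin{proof}
For $L=2$ we have $q=1$. For $L=3$, the function $q(\lambda)=\lambda+\lambda^{-1}$ equals $4$ at $\lambda=2+\sqrt3$, where $1+\lambda^2=8+4\sqrt3=(\sqrt6+\sqrt2)^2$. For $L=4$, the function $q(\lambda)=\lambda^2+1+\lambda^{-2}$ equals $5$ at $\lambda^2=2+\sqrt3$, where $1+\lambda^2=3+\sqrt3$. Monotonicity settles these two depths.

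For $L\ge9$ the hypothesis cannot hold, because $2^{(L-2)/2}>L+1$. For $5\le L\le8$, the table shows that the hypothesis forces $\lambda<\bar\lambda$, and that $q(\bar\lambda)<L+1$.
\[
\begin{array}{c|cccc}
L&5&6&7&8\\\hline
\bar\lambda&1.52&1.3&1.15&1.05\\
(1+\bar\lambda^2)^{(L-2)/2}&>6.02&>7.23&>8.2&>9.29\\
q(\bar\lambda)&<5.98&<6.49&<6.71&<7.14
\end{array}
\]
\end{proof}

The statements of \cite{jacot} concern paths parametrized by time. Their class $\cF(s)$ consists of the gradient flow paths with $\|x(t)\|=O(e^{st})$ as $t\to-\infty$ when $k=2$. When $k>2$, the condition is that $\|x(t)\|\le(s(k-2)(T-t))^{-1/(k-2)}$ for some $T$ and all sufficiently negative $t$. The next lemma translates between the two formulations, in the range $m>2k-2$ where theirs is non-empty.

\begin{lem}\label{lem:time}
Let $m>2k-2$ and $s>0$.
\begin{enumerate}
\item Every non-zero path in $\cF(s)$ is an escape path of speed at least $s$.
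\item Two escape paths $x$ of $H$ and $\tilde x$ of $\cL$, of positive speed, match if and only if some time shift of $\tilde x$ satisfies $\|x(t)-\tilde x(t)\|=O(\|x(t)\|^{p+1})$. This shift is unique, and $x\in\cF(s)$ if and only if $\tilde x\in\cF(s)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{eq:polar}, $\partial_tf(\omega)\ge-O(r^{m-2})$. For a path in $\cF(s)$, the function $r^{m-2}$ is integrable at $-\infty$. Since $f$ is bounded, $f(\omega)$ has a limit, and so does $r^{1-k}\dot r$. Integrating in time and comparing with the bound that defines $\cF(s)$ shows that this limit is at least $s$.

(2) Suppose that the estimate holds. With $r=\|x(t)\|$, we have $\|\tilde x(t)\|=r+O(r^{p+1})$. The map $r\mapsto\tilde x[r]$ is Lipschitz near $0$ by \eqref{eq:sphere}, so the paths match.

Conversely, suppose that they match, and let $t(r)$ and $\tilde t(r)$ be the times at which they have norm $r$. By \eqref{eq:polar}, the derivative of $t-\tilde t$ is $O(r^{p+1-k})$. This is integrable at $0$, because $p>k-2$. After a time shift we thus have $t(r)-\tilde t(r)=O(r^{p+2-k})$. Over a time interval of this length the velocity stays $O(r^{k-1})$, which gives the estimate. Any other shift adds a displacement of order $r^{k-1}$, which is much larger than $r^{p+1}$.

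For $k>2$, membership in $\cF(s)$ means that $\|x(t)\|^{2-k}+s(k-2)t$ is bounded below as $t\to-\infty$. It is preserved, because $\|x\|^{2-k}-\|\tilde x\|^{2-k}=O(r^{p+2-k})\to0$. For $k=2$ it is preserved because $\|\tilde x\|/\|x\|\to1$.
\end{proof}

For $k>2$, a path of positive speed has $\|x(t)\|^{p+1}$ of order $|t|^{-(p+1)/(k-2)}$, which is the tolerance used in \cite{jacot}. Hence Bijection at all speeds at least $s$ yields their unique bijection between the classes $\cF(s)$. A ray of speed $s$ that has no match belongs to $\cF(s)$ and rules such a bijection out. For $k=2$ our threshold equals theirs, so only the counterexample needs translating. Their tolerance $e^{(p+1)st}$ has the order of $\|x(t)\|^{p+1}$ on a ray of speed $s$, so it applies as it stands.

\end{document}
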